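# INTEGRALITY SETS OF CONSTRAINED SHORTEST PATH POLYTOPES IN ACYCLIC DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D=(V,E)$ be an acyclic directed graph with two terminals and real arc lengths. Let $M(k)$ be its path polytope intersected with the constraint that the length is at most $k$. Among the bounds $k$ strictly between the smallest and the largest path length, let $K$ be the set for which $M(k)$ is integral. We determine which sets $K$ can occur. If $K$ is nonempty, then all path lengths lie in an arithmetic progression, and $K$ consists of one interior term, of the first and last interior terms, or of all interior terms. Thus three such bounds force integrality along the whole progression. Every case occurs for the cardinality constraint. The classification leads to an algorithm that computes $K$ in $O(|V||E|)$ arithmetic operations. Examples show that it does not extend to general 0/1 polytopes or to totally unimodular systems.

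**Keywords:** Constrained shortest path, hop constraint, integral polyhedra, adjacency.

## 1. Introduction

In curve approximation and in network routing one often needs a cheapest path with at most $k$ arcs or, more generally, with length at most $k$. A common approach is to solve the linear programming relaxation or its Lagrangian dual. This gives the optimal value for every cost vector precisely when the feasible polytope $M(k)$ of the relaxation is integral. Since $k$ is usually chosen by the user, one would like to know how integrality depends on it.

Dahl and Realfsen [5] raised the problem of determining the integral bounds of a given acyclic digraph under the cardinality constraint. They solved it for two families. In a 2-graph every integer bound is integral. In a series composition of pairs of parallel paths, the nontrivial integral bounds form an arithmetic progression, or there are none.

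Later polyhedral work on constrained paths has concentrated on the integer hull, see [4], [10] and [13]. There are also polytopes which are known to stay integral under *every* cardinality bound, such as stable set polytopes of claw-free graphs [2] and certain lot-sizing and transportation polytopes [1], [6]. A *single* hyperplane that cuts a polytope without creating vertices is the subject of [8] and [9]. The case in which one added row preserves total unimodularity of an incidence matrix is treated in [7].

In this paper we ask how integrality at one bound is related to integrality at another: *which sets of integral bounds are possible?* To our knowledge this has not been studied. One might expect that suitable gadgets could spoil any prescribed collection of bounds. We show that, for all acyclic digraphs and all real arc lengths, only four patterns exist (Theorem 3.6). For the cardinality constraint it follows, for instance, that if the relaxation is integral for two consecutive nontrivial bounds, then it is integral for every integer bound.

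Section 2 states the problem and recalls the facts needed from [5]. Section 3 contains the classification, together with an estimate that also applies when no bound is integral. An algorithm is given in Section 4. In Section 5 we realize all four patterns and show that two natural generalizations are false.

All paths are directed. The subpath of $P$ from $u$ to $v$ is written $P[u,v]$, and $S\Delta S'$ is the symmetric difference of two sets. Digraphs have *nodes* and *arcs*, while polytopes have *vertices* and *edges*.

## 2. The constrained path polytope and its integrality set

Let $D=(V,E)$ be an acyclic digraph without parallel arcs, in which every node and every arc lies on a path from $s$ to $t$. Let $\ell\in\mathbb R^E$ be a vector of arc *lengths*. The cardinality constraint is the case $\ell=\mathbf 1$. The *path polytope* $M$ is the convex hull of the incidence vectors of the $st$-paths, that is, the set of unit $st$-flows. We put
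$$M(k)=\{x\in M:\ \ell^Tx\le k\}.$$

Let $L_*$ and $L^*$ be the smallest and the largest length of an $st$-path. If $k\le L_*$ or $k\ge L^*$, then $M(k)$ is empty, a face of $M$, or $M$ itself. We therefore define the *integrality set*
$$K=\{k\in\mathbb R:\ L_*<k<L^*,\ M(k)\text{ is integral}\}.$$

Two $st$-paths $P$ and $Q$ visit their common nodes in the same order. Between two consecutive common nodes they either use the same arc or follow two distinct, internally disjoint paths. Such a pair of subpaths is a *split* of $(P,Q)$. Its *gain* is the length of its $Q$-side minus the length of its $P$-side.

By [5, Proposition 3.2], $P$ and $Q$ are adjacent on $M$ if and only if they have exactly one split. Equivalently, distinct paths $P$ and $Q$ are adjacent if and only if
$$P[s,v]=Q[s,v]\quad\text{or}\quad P[v,t]=Q[v,t]\qquad\text{for every common node }v. \tag{2.1}$$

The *gap* of the edge joining $P$ and $Q$ is $|\ell(P)-\ell(Q)|$. The edge *covers* the numbers strictly between $\ell(P)$ and $\ell(Q)$. The vertices of $M(k)$ that are not vertices of $M$ are the points where the hyperplane $\ell^Tx=k$ meets an edge covering $k$, and these points are fractional. Hence, as in [5, Proposition 3.3], *a number $k\in(L_*,L^*)$ belongs to $K$ if and only if no edge covers it.*

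In particular, replacing $\ell$ by $-\ell$ replaces $K$ by $-K$. Arguments "by symmetry" refer to this substitution.

## 3. The structure of integrality sets

We first show that a single integral bound forces the path lengths into an arithmetic progression. The starting point is a fact about hyperplanes cutting a cube. It is essentially known, see [5, Lemma 3.5] and [9], and we prove the version that we need.

**LEMMA 3.1.** *Let $k\in K$, and let $P,Q$ be $st$-paths with $\ell(P)<k<\ell(Q)$. Then all nonzero gains of the splits of $(P,Q)$ have the same absolute value $\delta$. Both $k-\ell(P)$ and $\ell(Q)-k$ are integer multiples of $\delta$.*

*Proof.* Let $g_1,\dots,g_p$ be the absolute values of the nonzero gains. For $S\subseteq\{1,\dots,p\}$, let $P_S$ take the longer side of split $i$ if $i\in S$ and the shorter side if $i\notin S$, and let it follow $P$ elsewhere. Sets that differ in one element give adjacent paths.

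We have $\ell(P_\emptyset)<k<\ell(P_{\{1,\dots,p\}})$, and no edge covers $k$. Adding elements one at a time, we therefore reach a nonempty proper subset $S$ with $\ell(P_S)=k$.

Let $i\in S$ and $j\notin S$. If $g_j>g_i$, then the edge joining $P_{S-i}$ and $P_{S-i+j}$ covers $k$. If $g_j<g_i$, then the edge joining $P_{S-i+j}$ and $P_{S+j}$ covers $k$. So $g_i=g_j$ for all such pairs, and all the $g_i$ have a common value $\delta$. Both $\ell(P)$ and $\ell(Q)$ are of the form $\ell(P_{S'})$, so they differ from $k$ by multiples of $\delta$. □

Next we describe paths relative to a longest $st$-path $B$. A *detour* is a path $X$, other than an arc of $B$, that joins two distinct nodes $u,v$ of $B$ and has no internal node on $B$. Since $D$ is acyclic, $u$ precedes $v$ on $B$. The *span* of $X$ is $B[u,v]$, and its *weight* is
$$w(X)=\ell(B[u,v])-\ell(X)\ \ge 0.$$
Two detours *overlap* if their spans share an arc. A set of detours is *stable* if no two of its members overlap.

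For a stable set $S$, let $B(S)$ be obtained from $B$ by replacing each span by its detour. This is a walk in an acyclic digraph, and hence an $st$-path. Every $st$-path $P$ equals $B(S)$ for a unique $S$, whose members we call the detours of $P$. Together with their spans they form the splits of $(P,B)$, and their weights are the gains.

The *deficit* of a number $k$ is $L^*-k$, and the deficit of a path is that of its length. Thus $B(S)$ has deficit $w(S)=\sum_{X\in S}w(X)$.

**LEMMA 3.2.** *Assume that $K\ne\emptyset$, and let $d$ be the smallest positive difference between the lengths of two $st$-paths.*

*(i) If $k\in K$ and $\ell(P)<k$, then every detour of $P$, relative to any longest path, has weight $0$ or $d$.*

*(ii) All lengths of $st$-paths and all members of $K$ lie in $L_*+d\mathbb Z$. Moreover, $L^*=L_*+md$ with $2\le m<|V|$.*

*Proof.* Fix $k\in K$, a longest path $B$ and a shortest path $A$. For a path $P$ with $\ell(P)<k$, apply Lemma 3.1 to $(P,B)$. The positive weights of the detours of $P$ have a common value $\delta(P)$, and both $k-\ell(P)$ and $L^*-k$ are positive multiples of it. In particular, $P$ has at least two detours of positive weight.

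We claim that $\delta(P)$ does not depend on $P$. Suppose that $\delta(P')<\delta(P)$. Choose a common node $v$ of $P$ and $B$ such that $P$ has a detour of positive weight on each side of $v$. At most one detour of $P'$ has $v$ as an internal node of its span. So $P'$ has a detour $X$ of weight $\delta(P')$ whose span lies on one side of $v$. The path $B'=B(\{X\})$ satisfies
$$\ell(B')=L^*-\delta(P')>L^*-\delta(P)\ge k.$$
On the other side of $v$ it coincides with $B$, so $(P,B')$ has a split of gain $\delta(P)$. By Lemma 3.1, $\ell(B')-k$ is a multiple of $\delta(P)$. The same holds for $L^*-k$, and hence for their difference $\delta(P')$. This contradiction proves the claim.

Let $\delta=\delta(A)$ be the common value. All path lengths below $k$, including $L_*$, lie in $k+\delta\mathbb Z$. The symmetric argument exchanges $A$ and $B$ and yields the same constant, namely the nonzero gain of $(A,B)$. So the lengths above $k$ also lie in $k+\delta\mathbb Z$.

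A single detour of $A$ realizes the difference $\delta$, and therefore $\delta=d$. Since $k$ and $B$ were arbitrary, this gives (i) and the first part of (ii). Finally, $m$ is the number of detours of $A$ of positive weight, so $2\le m<|V|$. □

Our main tool is a way of producing many edges of $M$ from one. In the next two lemmas, $P$ and $Q$ are any two adjacent paths and $B$ is a longest path. Nothing is assumed about $K$.

Call a detour *red* if it is a detour of $P$ only, *blue* if it is a detour of $Q$ only, and *common* if it is a detour of both. The *overlap graph* has these detours as its nodes, and two of them are joined if they overlap. Only a red and a blue detour can be joined. A nonempty set of detours is *connected* if it induces a connected subgraph.

The spans of a connected set form a subpath $B[u,v]$. Every internal node of $B[u,v]$ is an internal node of one of these spans, since otherwise it would separate the set.

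Part (ii) below transfers one direction of Chvátal's adjacency criterion for stable sets [3] to the path polytope.

**LEMMA 3.3.** *(i) The set of all red and blue detours is connected.*

*(ii) If $S$ and $S'$ are stable sets of the overlap graph and $S\Delta S'$ is connected, then $B(S)$ and $B(S')$ are adjacent on $M$.*

*Proof.* (i) Suppose that there are several components. They span arc-disjoint subpaths of $B$. Let $v$ be the last node of the earliest of these subpaths. A detour of $P$ or $Q$ with $v$ inside its span would belong to the earliest component and extend beyond $v$, which is impossible. So $v$ lies on both $P$ and $Q$. These paths differ both before and after $v$, contrary to (2.1).

(ii) Put $C=S\Delta S'$. If $|C|=1$, the two paths have exactly one split. Otherwise $C$ contains no common detour. The stable sets $S\setminus S'$ and $S'\setminus S$ partition the connected set $C$, so they are its two color classes.

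Let $B[u,v]$ be the union of the spans of $C$. No member of $S\cap S'$ overlaps a member of $C$. Hence $B(S)$ and $B(S')$ both pass through $u$ and $v$, and they coincide before $u$ and after $v$. Each internal node of $B[u,v]$ is missed by at least one of them.

It remains to check (2.1) at a common node $x$ strictly between $u$ and $v$. This node is not on $B$, so it is an internal node of a red detour $X\in C$ and of a blue detour $Y\in C$. It is thus a common node of $P$ and $Q$.

Suppose that $P[s,x]=Q[s,x]$. Then $X$ and $Y$ have the same first node and coincide up to $x$. This first node lies on $B[u,v]$ and on both $B(S)$ and $B(S')$, and it is not $v$. So it is $u$, and $B(S)$ and $B(S')$ coincide up to $x$. In the same way, if $P[x,t]=Q[x,t]$, then they coincide from $x$ on. □

The next lemma moves an imbalance between the two colors through a whole range of lengths.

**LEMMA 3.4.** *Let $r$ be the deficit of $P$, and let $\gamma>0$. Let $C$ be a connected set of red and blue detours whose blue members have total weight $j$ and whose red members have total weight at least $j+\gamma$. Then there are numbers $\gamma'\ge\gamma$ and*
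$$j=u_0\le u_1\le\dots\le u_p=r-\gamma'$$
*with the following properties.*

*(i) For $0\le i\le p$, some edge of $M$ has ends of deficits $u_i$ and $u_i+\gamma'$.*

*(ii) For $0\le i<p$, some edge of $M$ has ends of deficits $u_i$ and $u_{i+1}$, and $u_{i+1}-u_i$ is the weight of a detour of $P$.*

*Proof.* Add to $C$ all red detours that overlap a blue member of $C$. The set stays connected. Let $C_r$ and $C_b$ be its red and blue parts, and put $\gamma'=w(C_r)-j$.

Let $X_1,\dots,X_p$ be the detours of $P$ outside $C_r$. None of them overlaps a member of $C$, so the sets
$$S_i=C_b\cup\{X_1,\dots,X_i\},\qquad S_i'=C_r\cup\{X_1,\dots,X_i\}$$
are stable. Put $u_i=w(S_i)$. Then $w(S_i')=u_i+\gamma'$ and $B(S'_p)=P$. Now apply Lemma 3.3(ii) to the pairs $S_i,S_i'$ and $S_i,S_{i+1}$. □

An edge obviously excludes from $K$ the bounds that it covers. We now show that an edge of gap at least $2d$ excludes nearly all other bounds as well.

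**PROPOSITION 3.5.** *Assume that $K\neq\emptyset$, and let $P,Q$ be adjacent paths with $\ell(Q)-\ell(P)\ge2d$.*

*(i) At most one member of $K$ is greater than $\ell(P)$. If there is one, it is $\ell(Q)$ or $L^*-d$.*

*(ii) At most one member of $K$ is smaller than $\ell(Q)$. If there is one, it is $\ell(P)$ or $L_*+d$.*

*Proof.* By symmetry it suffices to prove (i). Scale $\ell$ so that $d=1$. Let $r$ and $b$ be the deficits of $P$ and $Q$, so that $r\ge b+2$.

No member of $K$ lies strictly between $\ell(P)$ and $\ell(Q)$. Hence (i) holds if no member exceeds $\ell(Q)$, and we may assume that some $k\in K$ has deficit $h$ with $0<h<b$. By Lemma 3.2(i), every detour of $P$ or $Q$ then has weight $0$ or $1$. Call those of weight $1$ *heavy*.

Use Lemma 3.4 with $\gamma=2$. Since $u_{i+1}-u_i\le1<\gamma'$, the open intervals $(u_i,u_i+\gamma')$ cover $(j,r)$. This gives:

> (∗) If a connected set contains exactly $j$ heavy blue detours and at least $j+2$ heavy red ones, then no member of $K$ has its deficit in $(j,r)$.

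The same holds with the colors exchanged and $r$ replaced by $b$. Since $0<h<b<r$, the case $j=0$ shows that no connected set contains two heavy detours of one color and none of the other.

The heavy red detours outnumber the heavy blue ones by $r-b\ge2$. By Lemma 3.3(i), the overlap graph contains a tree spanning the red and blue detours. Root it at a heavy red detour. For each other heavy detour in the tree, define its *predecessor* as the next heavy detour on the way to the root. The tree path between the two contains no further heavy detour, so by the previous paragraph they have opposite colors.

Even without the root, there are more heavy red detours than heavy blue ones. Hence some heavy blue detour $Y$ is the predecessor of two heavy red ones. Take the tree paths from these two to $Y$, together with the tree path from $Y$ to its own predecessor. Their union is connected, and it contains exactly one heavy blue detour and three heavy red ones.

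By (∗), no member of $K$ has its deficit in $(1,r)$. The deficits of members of $K$ are positive integers by Lemma 3.2(ii). So $h=1$, and $k=L^*-1$ is the only member of $K$ greater than $\ell(P)$. □

The classification now follows quickly.

**THEOREM 3.6.** *Let $D$ be an acyclic digraph with real arc lengths. Then one of the following holds, where in (ii)–(iv) all lengths of $st$-paths lie in $L_*+d\mathbb Z$ for the number $d$ of Lemma 3.2.*

*(i) $K=\emptyset$.*

*(ii) $K$ consists of one of the numbers $L_*+d,\ L_*+2d,\ \dots,\ L^*-d$.*

*(iii) $K=\{L_*+d,\ L^*-d\}$.*

*(iv) $K=\{L_*+d,\ L_*+2d,\ \dots,\ L^*-d\}$.*

*In particular, $|K|\ge3$ implies (iv).*

*Proof.* Assume that neither (i) nor (iv) holds. By Lemma 3.2, $K$ is a proper subset of the progression in (iv), so some term of that progression is covered by an edge. Any edge covering such a term has gap at least $2d$. Let its ends be $P$ and $Q$, with $\ell(P)<\ell(Q)$. Every number is greater than $\ell(P)$ or smaller than $\ell(Q)$, so Proposition 3.5 gives $|K|\le2$.

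If $|K|=1$ we have (ii), so let $|K|=2$. If $L_*+d\notin K$, then some edge covers $L_*+d$. Its shorter end has length $L_*$, and both members of $K$ exceed this length. This contradicts Proposition 3.5(i). Hence $L_*+d\in K$, and by symmetry $L^*-d\in K$. These two numbers are distinct because the progression has more than one term, so (iii) holds. □

**COROLLARY 3.7.** *Let $\ell=\mathbf 1$. If $M(k)$ and $M(k+1)$ are integral for some $k$ with $L_*<k<L^*-1$, then $M(j)$ is integral for every integer $j\ge L_*$.*

*Proof.* Here $d$ is a positive integer, and it divides $(k+1)-k$, so $d=1$. In case (iii) the numbers $L_*+1$ and $L^*-1$ are consecutive, and then (iv) holds as well. □

We end this section with an estimate that is also informative when $K$ is empty. For $L_*<k<L^*$, let $\Gamma(k)$ be the largest gap of an edge whose ends satisfy $\ell(P)\le k\le\ell(Q)$. Let $\Gamma$ be the largest gap of any edge.

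The number $\Gamma(k)$ controls the usual rounding of the relaxation. If an optimal vertex of $M(k)$ is fractional, it lies on an edge of $M$. The cheaper end of that edge costs no more than the optimum of the relaxation, and its length is at most $k+\Gamma(k)$. The next result shows that, over the middle half of the range of bounds, $\Gamma(k)$ varies by a factor of at most 12.

**THEOREM 3.8.** *For $L_*<k<L^*$,*
$$\Gamma(k)\ \ge\ \frac{\min\{k-L_*,\,L^*-k\}}{3(L^*-L_*)}\;\Gamma .$$

*Proof.* Put $L=L^*-L_*$, and let $P,Q$ be adjacent with $\ell(Q)-\ell(P)=\Gamma$. If $\ell(P)\le k\le\ell(Q)$, then $\Gamma(k)=\Gamma$. By symmetry we may therefore assume that $k>\ell(Q)$. The deficits $h,b,r$ of $k,Q,P$ then satisfy $0<h<b<r$. We show that $\Gamma(k)\ge\gamma$, where $\gamma=\Gamma h/(3L)$.

If a blue detour $Y$ has weight greater than $h$, then the edge joining $B$ and $B(\{Y\})$ gives $\Gamma(k)>h\ge\gamma$. So assume that all blue weights are at most $h$.

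We claim that there is a connected set of red and blue detours with blue weight $j\le h$ and red weight at least $j+\gamma$. If there is no blue detour, then by Lemma 3.3(i) there is a single red one. It has weight $\Gamma$, and it will do.

Otherwise, list the blue detours in their order along $B$, and cut the list greedily into $N$ blocks of weight at most $h$. Any two consecutive blocks together weigh more than $h$, so
$$N\le 2b/h+1\le 3L/h.$$
Let $Y,Y'$ be consecutive in the list. By Lemma 3.3(i), some red detour overlaps both a blue detour not later than $Y$ and one not earlier than $Y'$. Its span is a subpath of $B$, so it overlaps $Y$ and $Y'$. Hence each block, together with the red detours that overlap it, is connected.

Every red detour belongs to at least one of these $N$ sets, and weights are nonnegative. So the excesses of red over blue weight in these sets add up to at least $r-b=\Gamma$. One of them is at least $\Gamma/N\ge\gamma$, which proves the claim.

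Apply Lemma 3.4 to this set, and let $i$ be the last index with $u_i\le h$. If $h\le u_i+\gamma'$, then part (i) of the lemma gives $\Gamma(k)\ge\gamma'$. Otherwise $i<p$, because $u_p+\gamma'=r>h$. Then $u_{i+1}>h>u_i+\gamma'$, and part (ii) gives $\Gamma(k)>\gamma'$. □

## 4. An algorithm for finding the integrality set

The definition of $K$ involves the set $\Pi$ of all pairs $(\ell(P),\ell(Q))$ with $P$ and $Q$ adjacent. For general lengths this set may have exponential size. The results of Section 3 allow us to replace it by at most 23 of its members.

**THEOREM 4.1.** *For an acyclic digraph with real arc lengths, $K$ can be computed with $O(|V||E|)$ arithmetic operations and comparisons.*

*Proof.* The algorithm has four stages.

*Normalization.* Find a shortest path $A$ and a longest path $B$. If $L_*=L^*$, then $K=\emptyset$. Otherwise let $d$ be any positive weight of a detour of $A$, and put $m=(L^*-L_*)/d$. Let $\pi(v)$ be the smallest length of an $sv$-path, and put
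$$\ell'_{uv}=\big(\pi(u)+\ell_{uv}-\pi(v)\big)/d .$$
The numerator is nonnegative. It is the difference between the lengths of two $st$-paths that continue from $v$ in the same way.

By Lemma 3.2, $K$ is therefore empty unless $m$ is an integer with $2\le m<|V|$ and every $\ell'_{uv}$ belongs to $\{0,\dots,m\}$. This can be tested within the time bound. If the test succeeds, replace $\ell$ by $\ell'$, which transforms path lengths and bounds by $k\mapsto(k-L_*)/d$. Now all path lengths are integers, $L_*=0$, $L^*=m$, $d=1$ and $K\subseteq\{1,\dots,m-1\}$.

*The pair digraph.* We use the construction of Perl and Shiloach [12] for two disjoint paths. Number the nodes of $D$ topologically. Form a digraph whose nodes are $v^-$ and $v^+$ for $v\in V$, together with the pairs $(x,y)$ of distinct nodes. Its arcs carry labels in $\mathbb Z^2$:

- For each arc $(u,v)$, there are arcs $u^-\to v^-$ and $u^+\to v^+$ with label $(\ell_{uv},\ell_{uv})$.
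- For distinct arcs $(u,x)$ and $(u,y)$, there is an arc $u^-\to(x,y)$ with label $(\ell_{ux},\ell_{uy})$.
- For $x<y$ and each arc $(x,z)$, there is an arc $(x,y)\to(z,y)$ with label $(\ell_{xz},0)$ and an arc $(y,x)\to(y,z)$ with label $(0,\ell_{xz})$. Here $(y,y)$ stands for $y^+$.

This digraph is acyclic and has $O(|V||E|)$ arcs. In a pair only the earlier entry advances, so it never reaches a node that the other entry has already left. Consequently the paths from $s^-$ to $t^+$ correspond to the ordered pairs of $st$-paths with exactly one split. Their label sums form the set $\Pi$.

*The bounds $1$ and $m-1$.* We have $1\in K$ if and only if $\Pi$ contains no pair $(0,\beta)$ with $\beta\ge2$. This is decided by one lexicographic path computation, which minimizes the first coordinate and then maximizes the second. The bound $m-1$ is treated symmetrically.

*The other bounds.* For $2\le k\le m-2$, put
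$$f_k(\alpha,\beta)=(\alpha-k)(\beta-k)(\alpha-\beta)(\alpha-\beta-1)(\alpha-\beta+1).$$
If $k\in K$, then by Proposition 3.5 every edge of gap at least 2 has an end of length $k$. So $f_k$ vanishes on $\Pi$. Conversely, if $f_k$ vanishes on $\Pi$, then no edge covers $k$.

These identities can be tested together by a method used for polynomial invariants of programs [11]. Say that a subset $W'$ of a finite set $W\subseteq\mathbb Z^2$ *represents* $W$ if every polynomial of degree at most 5 that vanishes on $W'$ also vanishes on $W$. There are 21 monomials of degree at most 5. Choosing a basis among the vectors of monomial values gives a representing subset with at most 21 points. Representation is transitive, and it is preserved by unions and by translations.

Process the pair digraph in topological order. At each node keep at most 21 points that represent the label sums of the paths from $s^-$ to that node. Each arc requires one translation and one Gaussian elimination of constant size. At $t^+$ we obtain a set that represents $\Pi$, and we evaluate each $f_k$ on it. □

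## 5. Examples

We first show that no case of Theorem 3.6 can be omitted, even for the cardinality constraint. The *2-graph* $T_n$ has nodes $v_0,\dots,v_n$, terminals $v_0$ and $v_n$, and all arcs $(v_i,v_{i+1})$ and $(v_i,v_{i+2})$. For $\ell=\mathbf 1$, every integer bound is integral in $T_n$ [5, Corollary 3.6].

**PROPOSITION 5.1.** *Let $d\ge1$ and $m\ge2$ be integers. Each set listed in Theorem 3.6 occurs, for some value of $L_*$, in a digraph with $\ell=\mathbf 1$ and $L^*=L_*+md$.*

*Proof.* Subdividing every arc into $d$ arcs multiplies all lengths by $d$, so we may take $d=1$. The digraph $T_{2m}$ has $L_*=m$ and $L^*=2m$, and it gives (iv).

Add to $T_{2m}$ a path with $k$ arcs from $v_0$ to $v_{2m}$ through new nodes. This path is adjacent to all other $st$-paths. For $k=m$ we get $K=\emptyset$, and for $m<k<2m$ we get $K=\{k\}$.

Case (iii) differs from (iv) only when $m\ge4$. In that case, add to $T_{2m}$ a path with three arcs from $v_2$ to $v_6$ through new nodes. The shortest and the longest $st$-path are unchanged and remain unique. Any path adjacent to one of them differs from it in length by exactly 1. Hence $m+1$ and $2m-1$ belong to $K$.

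On the other hand, the path $v_1v_3v_5v_7$ forms a split with the path of five arcs from $v_1$ to $v_7$ through the new nodes. This gives an edge that covers an integer. By Theorem 3.6, $K=\{m+1,2m-1\}$. □

**The order of the gap estimate.** Let $0<\varepsilon\le1$. In $T_{2N+1}$ give the arcs $(v_i,v_{i+1})$ length $0$. Give the *long* arc $(v_i,v_{i+2})$ length $-1$ for even $i$ and length $-(1+\varepsilon)$ for odd $i$. Then $L^*=0$, $L_*=-(1+\varepsilon)N$ and $\Gamma\ge\varepsilon N$.

The long arcs of a split lie alternately on its two sides, and a path of deficit at most $h$ has at most $h$ long arcs. Hence $\Gamma(-h)\le1+\varepsilon+\varepsilon h$. For $1/\varepsilon\le h\le N/2$ this is at most $3\varepsilon h$, while the lower bound of Theorem 3.8 is at least $\varepsilon h/6$. So that theorem is best possible up to a constant factor.

For any integral polytope with a linear length function, the integrality set can be defined as in Section 2. The last two examples show that the classification fails in this generality. Both use the fact that two vertices are not adjacent if their midpoint is also the midpoint of two other vertices.

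**A 0/1 polytope given by one equation.** Let $q\ge3$ be odd. Take the convex hull of the 0/1 solutions of
$$(q+2)\sum_{i=1}^{q}x_i+q\sum_{i=1}^{q+2}y_i=\sum_{i=1}^{2q(q+2)}z_i ,$$
with length $\sum x_i+\sum y_i$. The lengths range from $0$ to $2q+2$. We claim that every integer bound in between is integral, with the single exception of $q+1$.

Consider an edge of gap $g\ge2$, and subtract its shorter end from its longer end. No restriction of this difference to a nonempty proper subset of its support satisfies the equation. Otherwise we could add that restriction to one end and subtract it from the other.

In particular, the difference has a constant sign within each of the three groups of variables. Its sums over the groups have the form $(\alpha,\ g-\alpha,\ qg+2\alpha)$. If $\alpha\ge1$, there is a forbidden restriction with sums $(1,0,q+2)$. If $\alpha\le0$, put $i=\min\{-\alpha,(q-1)/2\}$. Then there is a forbidden restriction with sums $(-i,\ i+1,\ q-2i)$, unless $g=2$ and $\alpha=-q$.

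In the remaining case the two ends are $(\mathbf 1,\mathbf 0,z)$ and $(\mathbf 0,\mathbf 1,z)$, of lengths $q$ and $q+2$. Such points are indeed adjacent: as $q$ and $q+2$ are coprime, they are the only vertices of the face obtained by fixing $z$. This proves the claim.

**A totally unimodular system.** Let $G$ be the graph on $\{1,\dots,6\}$ in which the pairs $12$, $23$, $34$ and $56$ are joined. Consider the points $(y,z)\in[0,1]^6\times\mathbb R$ with
$$0\le y_i+y_j-z\le1\quad(ij\text{ joined in }G),\qquad 0\le y_i-z\le1\quad(i=2,3),$$
and with length $4+2z-\sum y_i$. Replacing $y_i$ by $z-y_i$ for odd $i$ turns every constraint into a bound on one variable or on a difference of two. After this unimodular change of variables the system is totally unimodular. The integer points are:

- $(\mathbf 0,-1)$, of length 2;
- $(y,0)$ with $y$ the incidence vector of a stable set of $G$, of lengths 1 to 4;
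- $(y,1)$ with $y_2=y_3=1$ and $y_5+y_6\ge1$, of lengths 0 to 3.

Each of them is a vertex, since it meets one side of every constraint with equality. We show that the only edge of gap at least 2 is the face $y=\mathbf 0$, whose ends have lengths 2 and 4.

Edges within $z=0$ have gap at most 1 because $G$ is a union of paths. The same holds within $z=1$, where the points form the product of a square and a triangle. The only other candidate at $(\mathbf 0,-1)$ is $(\mathbf 1,1)$. The midpoint of these two is also the midpoint of the points given by the stable sets $\{1,3,5\}$ and $\{2,4,6\}$.

Finally, let $(y,0)$ and $(y',1)$ be adjacent, and put $\sigma=\sum y_i'-\sum y_i\ge0$. The gap is $|2-\sigma|$. If $\sigma\ge4$, then on one of the pairs $12$, $34$, $56$ we have $y=(0,0)$ and $y'=(1,1)$. A unit can then be moved from $y'$ to $y$ in coordinate 1, 4 or 5, respectively. If $\sigma=0$, then $y'_1=y'_4=0$ while $y_1=1$ or $y_4=1$, and that unit can be moved from $y$ to $y'$. Both moves contradict adjacency, so the gap is at most 1.

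Thus the lengths range from 0 to 4 and the integrality set is $\{1,2\}$, which is not of a form listed in Theorem 3.6.

## 6. Conclusions

We have determined the sets of bounds for which one side constraint can preserve integrality of the path polytope of an acyclic digraph. Such a set is empty, a single value, the two values next to the extreme lengths, or a full arithmetic progression. The reason is that one edge with a large gap, compared with a longest and a shortest path, produces edges that cover almost every bound. The same construction gives an estimate for the gaps at all bounds, and the classification gives an $O(|V||E|)$ algorithm.

Two questions remain open. The first is whether Theorem 3.6 holds for perfect matching polytopes of bipartite graphs, which include the path polytopes studied here. The second is whether, for totally unimodular systems in 0/1 variables, some fixed number of integral bounds forces integrality along a whole progression. The last example shows that two are not enough.
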